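# Euclidean DeepMDPs Merge Similar States at an Iterated-Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A DeepMDP with small losses never places behaviourally different states close together. We ask the converse question: if two states are within $\epsilon$ in the bisimulation metric, how close can a DeepMDP with a Euclidean latent space place them? For zero-loss models with $K$-Lipschitz latent transitions, we show that the worst-case answer is $\Theta(K^{-\log^*(1/\epsilon)})$, where $\log^*$ is the iterated logarithm. With an unrestricted latent metric it is a power of $\epsilon$. The lower bound holds in every dimension, for every latent metric of negative type, and for one fixed pair of states in a Markov chain. Nonzero losses do not remove the obstruction. At $\gamma=0.99$, there are states at bisimulation distance at most $2^{-65536}$ for which the DeepMDP bisimulation bound always exceeds $0.42$. We also find the rate for deterministic environments and, up to constants in the exponent, for environments with $n$ states.

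## 1 Introduction

A state representation in reinforcement learning has two jobs. It should separate states that behave differently, and it should bring together states that behave alike, so that what is learned at one applies to the other.

Gelada et al. (2019) proved that DeepMDPs do the first job. A DeepMDP is a latent space model fitted to rewards and to distributions of next latent states. Their Theorem 3 bounds the bisimulation distance by the latent distance plus a loss term. Their evidence for the second job is experimental: a DeepMDP learns to identify four identical tracks in their DonutWorld environment. Suppose the tracks were only nearly identical. Would a DeepMDP that places them close together even exist?

The difficulty comes from a combination particular to this model. Latent states are vectors, usually compared in the Euclidean norm. Latent transitions must be $K$-Lipschitz in the Wasserstein metric with $K<1/\gamma$. The Wasserstein metric is not Euclidean, so each time step requires a fresh Euclidean upper bound on a non-Euclidean distance, with very little slack.

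We determine the cost. The table gives the smallest latent distance within which a zero-loss model can keep all pairs at bisimulation distance at most $\epsilon$, in the worst environment of each class. The discount $\gamma$, the action set $A$ and $K\in(1,1/\gamma)$ are fixed.

| Environments | Latent metric | Best latent distance |
|---|---|---|
| all | unrestricted | $\Theta\big(\epsilon^{\log K/\log(1/\gamma)}\big)$ |
| deterministic | Euclidean | $\Theta\big(\epsilon^{\log K/\log(\sqrt{\lvert A\rvert}/\gamma)}\big)$ |
| $n$ states, $\epsilon\ge 2^{-\sqrt n}$ | Euclidean | $K^{-\Theta(\log^*(1/\epsilon)+\log(1/\epsilon)/\log\log n)}$ |
| all | Euclidean | $\Theta\big(K^{-\log^*(1/\epsilon)}\big)$ |

The last row is our main result. A converse to the bisimulation bound exists, uniformly in the size of the environment, but it converges too slowly to be of numerical use.

Section 2 fixes the definitions. Section 3 states the main result, Section 4 treats small and deterministic environments, and Section 5 treats unrestricted latent metrics. Sections 6 and 7 cover earlier work and limitations. Proofs are collected in Appendix A.

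## 2 Background

### 2.1 Markov Decision Processes and Bisimulation

We consider MDPs $\langle S,A,R,P,\gamma\rangle$ with $S$ and $A$ finite, rewards in $[0,1]$ and $\gamma\in[\frac12,1)$. Write $P_s^a=P(\cdot\mid s,a)$. For a cost $d$, let $W_d(\mu,\nu)$ be the least value of $\mathbb E\,d(X,Y)$ over couplings of $\mu$ and $\nu$.

The bisimulation metric (Ferns et al., 2004; 2011) is the unique pseudometric satisfying
$$\tilde d(s,t)=\max_a\Big\{(1-\gamma)|R(s,a)-R(t,a)|+\gamma W_{\tilde d}(P_s^a,P_t^a)\Big\}.\tag{1}$$
It takes values in $[0,1]$. We call $s,t$ *$\epsilon$-bisimilar* if $\tilde d(s,t)\le\epsilon$.

The symbol $\log$ denotes the base-2 logarithm. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $\log^*x$ be the least $j$ with $\mathrm{tow}(j)\ge x$. For example, $\log^*(2^{65536})=5$.

### 2.2 Latent Space Models

A DeepMDP consists of a metric space $(\bar S,\bar d)$, an encoder $\phi:S\to\bar S$, latent rewards $\bar R$ and latent transitions $\bar P$. It is *$(K_R,K)$-Lipschitz* if, for each action, $\bar R$ is $K_R$-Lipschitz and $\bar P$ is $K$-Lipschitz into $W_{\bar d}$. As in Gelada et al., we always require $K<1/\gamma$. The global losses are
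$$L_R=\max_{s,a}|R(s,a)-\bar R(\phi(s),a)|,\qquad L_P=\max_{s,a}W_{\bar d}\big(\phi P_s^a,\bar P(\cdot\mid\phi(s),a)\big).$$

Let $\rho(s,t)=\bar d(\phi(s),\phi(t))$. The triangle inequality gives
$$|R(s,a)-R(t,a)|\le K_R\,\rho(s,t)+2L_R,\qquad W_\rho(P_s^a,P_t^a)\le K\rho(s,t)+2L_P.\tag{2}$$
Theorem 3 of Gelada et al. states that $\tilde d(s,t)\le B(s,t)$, where
$$B(s,t)=\frac{(1-\gamma)K_R}{1-\gamma K}\,\rho(s,t)+\frac{2\gamma K_R}{1-\gamma K}\,L_P+2L_R.\tag{3}$$
We call $B$ the model's *certificate*. It is unchanged when the latent metric is rescaled.

**Definition 1.** For $1<K<1/\gamma$, an *exact $K$-model* is a $(1,K)$-Lipschitz DeepMDP with $L_R=L_P=0$.

The choice $K_R=1$ fixes the scale of the latent space.

### 2.3 Latent Geometry

A function $\rho$ on pairs has *negative type* if $\rho(x,y)=\|f(x)-f(y)\|^2$ for some map $f$ into a Hilbert space.

**Definition 2.** A DeepMDP is *Euclidean* if its latent space is all of $\mathbb R^d$, for some $d$, with the Euclidean norm. It has *negative type* if $\rho$ does.

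Metrics of negative type include the $\ell_p$ distances for $1\le p\le2$, angular distance on spheres and real hyperbolic distance (see Meckes, 2013). Our lower bounds hold for all models of negative type. Our upper bounds are attained by Euclidean models.

## 3 Euclidean DeepMDP Bounds

### 3.1 Separation Bound

We begin with a pair of nearly bisimilar states that no model of negative type can bring together.

**Theorem 1.** Let $0<\epsilon\le\frac1{16}$ and $T=\log^*(1/\epsilon)+11$. There is a finite MDP with one action and rewards in $\{0,1\}$, containing $\epsilon$-bisimilar states $s,t$, such that:

1. every exact $K$-model of negative type has $\rho(s,t)\ge\frac12K^{-T}$;
2. every Lipschitz DeepMDP of negative type, whatever its losses, has $B(s,t)\ge\frac12\gamma^T$.

The pair is fixed before the model is chosen, so the bound applies even to a model designed for that pair alone. Taking $\gamma=0.99$ and $\epsilon=2^{-65536}$ gives $T=16$ and $B(s,t)>0.42$.

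The proof uses the Wasserstein constraint in two ways. First, one step of randomness turns a set of well-separated states into an exponentially larger one. Second, given enough such states, four further steps shrink bisimulation distances by a large factor while nearly preserving the separation that the model must maintain.

### 3.2 Merging Bound

One might expect larger environments to force a constant separation as $\epsilon\to0$. They do not.

**Theorem 2.** Let $1<K<1/\gamma$ and $c_0=2+\log^*\lceil128|A|/(K-1)\rceil$. Every finite MDP has an exact Euclidean $K$-model such that, for all $\epsilon\in(0,1)$ and all $\epsilon$-bisimilar $s,t$,
$$\|\phi(s)-\phi(t)\|\le 3K^{\,c_0-\log^*(1/\epsilon)}.$$

One model serves every $\epsilon$, and the bound does not involve $|S|$. Theorems 1 and 2 differ by the factor $6K^{c_0+11}$.

### 3.3 Certificate Bound

We can also optimize over the Lipschitz constants and losses. This gives the exact order of the best guarantee that (3) can deliver.

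**Corollary 1.** Fix $\gamma$ and $A$, and let $\tau=\log^*(1/\epsilon)$. As $\epsilon\to0$,
$$\sup_{\text{MDPs}}\ \ \inf_{\text{Euclidean DeepMDPs}}\ \ \max_{\tilde d(s,t)\le\epsilon}B(s,t)=\Theta(\tau\gamma^{\tau}).$$

## 4 Bounds for Restricted Environments

### 4.1 A Small Example

By Bourgain's theorem, the bisimulation metric of an $n$-state MDP is within a factor $O(\log n)$ of a Euclidean distance. The distance of a Euclidean DeepMDP can be forced to be exponentially worse, because distortion compounds over time.

Take four actions. Start from absorbing states $x,y$ with rewards $0$ and $1$, so that $\rho(x,y)\ge1=\tilde d(x,y)$. Add six states with reward zero:

- States $u_1,\dots,u_4$ move to $x$ or $y$. Their probabilities of moving to $y$ under actions 1 and 2 are $(0,\frac12)$, $(\frac12,0)$, $(1,\frac12)$ and $(\frac12,1)$ respectively. Actions 3 and 4 repeat actions 1 and 2.
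- Under action $i$, the state $x'$ moves to $u_i$ and the state $y'$ moves to $u_{i+1}$, with indices modulo 4.

Then $\tilde d(x',y')=\frac12\gamma^2\tilde d(x,y)$.

In an exact Euclidean $K$-model, both diagonals of the quadrilateral $u_1u_2u_3u_4$ have length at least $\rho(x,y)/K$. The squared sides of a Euclidean quadrilateral sum to at least the squared diagonals. So some side has length at least $\rho(x,y)/(\sqrt2K)$, and
$$\rho(x',y')\ge\frac{\rho(x,y)}{\sqrt2K^2}\ge\frac{\gamma^2}{\sqrt2}\,\rho(x,y).$$
The ratio $\rho/\tilde d$ has grown by a factor of at least $\sqrt2$. Forty repetitions give an MDP with 242 states in which every exact Euclidean model overestimates one bisimulation distance by a factor above $10^6$.

### 4.2 Bounded State Spaces

The MDP of Theorem 1 has $\exp(\epsilon^{-O(1)})$ states. The next result describes what happens under a size limit. Put
$$\tau_n(\epsilon)=\log^*(1/\epsilon)+\frac{\log(1/\epsilon)}{\log\log n}.$$

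**Theorem 3.** There are absolute constants $c,C>0$ such that the following hold for $1<K<1/\gamma$, $n\ge n_0(K)$ and $2^{-\sqrt n}\le\epsilon\le\frac1{16}$.

1. Every MDP with at most $n$ states has an exact Euclidean $K$-model with $\rho\le3K^{c_0-c\tau_n(\epsilon)}$ on all $\epsilon$-bisimilar pairs.
2. Some one-action MDP with at most $n$ states has an $\epsilon$-bisimilar pair on which every exact $K$-model of negative type has $\rho\ge\frac12K^{-C\tau_n(\epsilon)}$.

At the end of this range, states at bisimulation distance at most $2^{-\sqrt n}$ must be placed at latent distance $2^{-o(\sqrt n)}$.

### 4.3 Deterministic Environments

The experiments of Gelada et al. treat the environment as deterministic. In that case the rate is a power of $\epsilon$, and we can identify the exponent.

**Theorem 4.** Let $|A|\ge2$, $1<K<1/\gamma$, $0<\epsilon<1$ and
$$\alpha=\frac{\log K}{\log(\sqrt{|A|}/\gamma)}.$$

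1. Every deterministic MDP has an exact Euclidean $K$-model with $\rho\le\big(\sqrt{|A|}\,\tilde d/(1-\gamma)\big)^\alpha$.
2. For some deterministic MDP, every exact $K$-model of negative type has an $\epsilon$-bisimilar pair with $\rho\ge\epsilon^\alpha/92$.

With 18 actions and $\gamma=0.99$, as in Atari, the exponent is below $0.007$ for every admissible $K$.

## 5 Beyond Negative Type

The DeepMDP losses and the condition $K<1/\gamma$ cause little difficulty when the latent metric may be adapted to the environment.

**Proposition 1.** Let $1<K<1/\gamma$ and $\alpha=\log K/\log(1/\gamma)$. Every finite MDP has an exact $K$-model, on a convex subset of a finite-dimensional normed space, with
$$\rho=\big(\tilde d/(1-\gamma)\big)^\alpha .$$
The exponent cannot be improved. If $\epsilon'=\epsilon/(1-\gamma)<1/e$, a suitable $K$ gives $B\le e\,\epsilon'\ln(1/\epsilon')$ on all $\epsilon$-bisimilar pairs.

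Thus the certificate can be made $O(\epsilon\log(1/\epsilon))$. The slow rate in Corollary 1 comes from the choice of latent geometry.

## 6 Related Work in Representation Learning and Metric Embeddings

Asadi et al. (2018) analyse Wasserstein-Lipschitz transition models, and Gelada et al. (2019) bring such models to latent spaces. Zhang et al. (2021) train $\ell_1$ latent distances to match an on-policy bisimulation metric. Kemertas and Aumentado-Armstrong (2021) bound the effects of encoder and model errors in that approach. Castro et al. (2023) show that the reduced MICo distance has negative type and embeds well in Euclidean space, but that distance bounds value differences only up to an additive term. We know of no earlier determination of how closely a Euclidean model satisfying (2) can follow the bisimulation metric.

The closest mathematical work is that of Khot and Naor (2006). They use quotients of the Hamming cube by codes to show that transportation cost embeds poorly in $L_1$. The first two layers in our Lemma 3 are a large-alphabet version of their construction. A static argument of this kind cannot exceed the $O(\log n)$ distortion of Bourgain (1985). Our remaining two layers turn an average-case obstruction into fixed pairs of states, in a form that can be iterated.

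Several other ingredients are borrowed. Iterated spaces of measures appear in Vershik's theory of filtrations (see Vershik and Gorbulsky, 2007). Graphs of polynomials as nearly disjoint sets are the designs of Nisan and Wigderson (1994). The example in Section 4.1 is in the spirit of the diamond graphs of Newman and Rabinovich (2003). The Fourier estimate for Theorem 4 is a form of the metric cotype inequality for Hilbert space (Mendel and Naor, 2008). Simultaneous couplings built from random partitions go back to Kleinberg and Tardos (2002) and Charikar (2002).

## 7 Discussion

Our bounds concern worst-case environments and global losses. They do not show that the obstruction occurs in any particular benchmark, and we have not treated losses averaged over a data distribution.

They also concern latent distances and the certificate (3), rather than the accuracy of value prediction. A model may predict values well while its geometry fails to reveal that two states are alike.

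Within this scope, adding latent dimensions cannot help, and neither can switching to $\ell_1$, angular or hyperbolic distance. Proposition 1 suggests learning the latent norm together with the encoder. The constants $c$ and $C$ in Theorem 3 remain unmatched.

## 8 Conclusions

The DeepMDP bisimulation bound has a converse for Euclidean latent spaces, and its sharp rate is $K^{-\log^*(1/\epsilon)}$. A power law returns if the environment is deterministic or if the latent metric is unrestricted. In finite environments, the need to model transitions can turn a logarithmic embedding distortion into an exponential one.

## References

- Asadi, K., Misra, D., Littman, M. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.
- Bourgain, J. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.
- Castro, P. S., Kastner, T., Panangaden, P., Rowland, M. A kernel perspective on behavioural metrics for Markov decision processes. *TMLR*, 2023.
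- Charikar, M. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- Fakcharoenphol, J., Rao, S., Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.
- Ferns, N., Panangaden, P., Precup, D. Metrics for finite Markov decision processes. *UAI*, 2004.
- Ferns, N., Panangaden, P., Precup, D. Bisimulation metrics for continuous Markov decision processes. *SIAM J. Comput.*, 2011.
- Gelada, C., Kumar, S., Buckman, J., Nachum, O., Bellemare, M. G. DeepMDP: Learning continuous latent space models for representation learning. arXiv:1906.02736, 2019.
- Kemertas, M., Aumentado-Armstrong, T. Towards robust bisimulation metric learning. *NeurIPS*, 2021.
- Khot, S., Naor, A. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.
- Kleinberg, J., Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
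- Li, C. T., Anantharam, V. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
- Meckes, M. Positive definite metric spaces. *Positivity*, 2013.
- Mendel, M., Naor, A. Metric cotype. *Ann. of Math.*, 2008.
- Newman, I., Rabinovich, Y. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete Comput. Geom.*, 2003.
- Nisan, N., Wigderson, A. Hardness vs randomness. *JCSS*, 1994.
- Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. AMS*, 1938.
- Vershik, A., Gorbulsky, A. Scaled entropy of filtrations of σ-fields. arXiv:0706.2758, 2007.
- Zhang, A., McAllister, R., Calandra, R., Gal, Y., Levine, S. Learning invariant representations for reinforcement learning without reconstruction. *ICLR*, 2021.

## Appendix A: Proofs

We use the following known results.

- **Schoenberg (1938).** If $\rho$ has negative type, then $e^{-\lambda\rho}$ is positive semidefinite for every $\lambda>0$. If $\rho$ is a Hilbert space distance, so is $\rho^\alpha$ for $0<\alpha\le1$.
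- **Kirszbraun (1934).** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- **Bourgain (1985).** Every pseudometric $d$ on $n\ge2$ points admits a map $f$ into Euclidean space with $d(x,y)\le\|f(x)-f(y)\|\le O(\log n)\,d(x,y)$.
- **Simultaneous coupling.** On an $n$-point metric space there are jointly distributed variables $Y_\mu\sim\mu$, one for each distribution $\mu$, with $\mathbb E\,d(Y_\mu,Y_\nu)\le O(\log n)\,W_d(\mu,\nu)$. This follows from Kleinberg and Tardos (2002) with Fakcharoenphol et al. (2004); see also Li and Anantharam (2019). For a pseudometric, apply it to the quotient and then sample within classes.

On a finite set, the functions of negative type form a closed convex cone containing the discrete metric.

### A.1 Layered Chains

A *layered chain* is a one-action MDP with disjoint layers $X_0,\dots,X_h$. The bottom layer is $X_0=\{0,1\}^8$. A word in $X_0$ pays its first bit and moves to its cyclic shift. For $i\ge1$, each state of $X_i$ pays zero and moves into $X_{i-1}$. By (1), two states in the same layer $X_i$, $i\ge1$, satisfy $\tilde d(x,y)\le W_{\tilde d}(P_x,P_y)$.

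A *majorant* is a sequence of negative-type functions $\rho_i$ on $X_i$ such that $\rho_0(x,y)\ge1$ for $x\ne y$, and
$$\rho_{i+1}(x,y)\ge W_{\rho_i}(P_x,P_y).$$
A subset of a layer is *$\theta$-separated* if its distinct members are at distance at least $\theta$ in every majorant. Adding layers changes neither this property nor the bisimulation distances of existing states.

Given a DeepMDP, define
$$F(x)=Kx+2L_P,\qquad G_j(x)=K_RF^{\circ j}(x)+2L_R=K_RK^jx+2K_RL_P\sum_{i<j}K^i+2L_R.$$
Summing geometric series gives
$$B(s,t)=(1-\gamma)\sum_{j\ge0}\gamma^jG_j(\rho(s,t)).\tag{4}$$

**Lemma 1.** If distinct states $s,t\in X_h$ are $\theta$-separated, then every Lipschitz DeepMDP of negative type has $G_j(\rho(s,t))\ge\theta$ for all $j\ge h+7$.

*Proof.* Fix $j_0\ge7$. On $X_i$, let $\rho_i=G_{j_0+i}(\rho)$ off the diagonal and $\rho_i=0$ on it. It suffices to show that this is a majorant.

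Each $\rho_i$ is a nonnegative combination of $\rho$ and the discrete metric, so it has negative type. Since $G_j$ is affine with nonnegative coefficients, (2) gives, for distinct $x,y\in X_{i+1}$,
$$W_{\rho_i}(P_x,P_y)\le G_{j_0+i}\big(W_\rho(P_x,P_y)\big)\le G_{j_0+i}\big(F(\rho(x,y))\big)=\rho_{i+1}(x,y).$$

Let $\sigma$ be the least value of $\rho$ on distinct words of $X_0$. The shift is injective, so (2) gives $\sigma\le F(\sigma)$. Hence $G_j(\sigma)$ is nondecreasing in $j$. A minimizing pair has different rewards after some $i\le7$ shifts, so $G_i(\sigma)\ge1$. Therefore $\rho_0\ge G_{j_0}(\sigma)\ge1$ off the diagonal. ∎

For a set $Z$ in the top layer, we write $\langle Z\rangle$ for a new state whose successor is uniform on $Z$.

**Lemma 2.** Let $k\ge32$ be an integer. There is a layered chain with $h\le\log^*k-1$ whose top layer consists of $k^{18}$ states and is $0.7$-separated. No layer has more than $k^{18}$ states.

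*Proof.* Suppose the top layer is a $\theta$-separated set of $N^4$ states, where $N\ge4$ is a power of two. Label it by the plane over $\mathbb F_{N^2}$. For each polynomial $f$ of degree less than $N$, form $\langle\text{graph of }f\rangle$.

There are $N^{2N}\ge(2^N)^4$ such states, and we keep $(2^N)^4$ of them. Two graphs share fewer than $N$ of their $N^2$ points. The new layer is therefore $(1-1/N)\theta$-separated.

Start with $N=4$ and $\theta=1$ at $X_0$. Layer $i$ then has $\mathrm{tow}(i+2)^4$ states and separation at least
$$\tfrac34\cdot\tfrac{15}{16}\cdot(1-2^{-15})>0.7 .$$
At $i=\log^*k-1$ we have $\mathrm{tow}(i+2)\ge2^k\ge k^5$. Stop at the first layer with at least $k^{18}$ states and discard the excess. ∎

### A.2 Amplification

Let $k\ge32$ be a power of two and put $q=k^3$. A *$(\delta,\theta)$-array* is a $\theta$-separated set of $q^6$ states in the top layer, arranged in $q^5$ rows and $q$ columns, such that states in the same row are $\delta$-bisimilar. Lemma 2 provides a $(1,0.7)$-array.

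**Lemma 3.** Adding four layers, each with at most $q^{4k^5}$ states, turns a $(\delta,\theta)$-array into a $\big(2\delta/k,\,(1-6/k)\theta\big)$-array.

*Proof.* Put $p=q^2=k^6$. Write the array as $z_{(r,i),b}$, with rows $(r,i)\in\mathbb F_p^2\times\mathbb F_q$ and columns $b\in\mathbb F_q$. We call $r$ the *copy*. Below, "distance" refers to an arbitrary majorant of the completed chain.

**Layer 1: words.** Let $V$ be the group of words $u:\mathbb F_q\to\mathbb F_q$, and let $|u|$ be the fraction of nonzero coordinates. Define
$$s_1(r,u)=\big\langle\{z_{(r,i),u_i}:i\in\mathbb F_q\}\big\rangle.$$
States in different copies are at distance at least $\theta$. Within a copy, the states for $u$ and $u'$ are at distance at least $\theta|u-u'|$. They are $\delta|u-u'|$-bisimilar, by coupling the index $i$.

**Layer 2: cosets.** Let $\mathcal C\subset V$ consist of the polynomials of degree less than $k^2$. For each copy and each coset of $\mathcal C$, define
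$$s_2(r,u)=\big\langle\{s_1(r,u+v):v\in\mathcal C\}\big\rangle.$$
Different copies are again at distance at least $\theta$. Within copy $r$, the states for $u,u'$ are $\delta|u-u'|$-bisimilar. Write their distance as $\theta D_r(u,u')$. Then $D_r$ has negative type on $V/\mathcal C$, and
$$D_r(u,u')\ge\min_{v\in\mathcal C}|u-u'-v|.$$

Define a noise word $\xi$ as the sum of $k^2$ independent words, each having a uniform value at one uniform coordinate and zeros elsewhere. Then $|\xi|\le1/k$. We claim that, for uniform $u$ and independent noise words $\xi,\xi'$,
$$\mathbb E\min\{1,D_r(u+\xi,u+\xi')\}\ge1-4/k.\tag{5}$$

First, a uniform word agrees with some member of $\mathcal C$ in at least $3k^2$ coordinates with probability at most
$$q^{k^2}\binom q{3k^2}q^{-3k^2}\le\frac{q^{k^2}}{(3k^2)!}\le k^{-3k^2}\le e^{-k}.$$
So independent uniform words $u,u'$ satisfy $\mathbb E\,e^{-kD_r(u,u')}\le e^{-k}+e^{3-k}$.

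Second, let $\chi$ be a nontrivial character of $V$ that is trivial on $\mathcal C$. By interpolation, $\mathcal C$ projects onto any $k^2$ coordinates. Hence $\chi$ is nontrivial on more than $k^2$ coordinates, and
$$0\le\mathbb E\chi(\xi)\le(1-1/k)^{k^2}\le e^{-k}.$$

By Schoenberg's theorem, $e^{-kD_r(u,u')}=\langle f(u),f(u')\rangle$ for unit vectors $f(u)$ indexed by $V/\mathcal C$. Fourier expansion on this group gives
$$\mathbb E\,e^{-kD_r(u+\xi,u+\xi')}=\sum_\chi\|\hat f(\chi)\|^2(\mathbb E\chi(\xi))^2\le\|\mathbb Ef\|^2+e^{-k}\le(2+e^3)e^{-k}.$$
Replacing $D_r$ by $\min\{1,D_r\}$ adds at most $e^{-k}$, and $3+e^3<e^4$. Jensen's inequality now yields (5).

**Layer 3: tags.** Let $\Omega$ be the uniform sample space that generates $u$ and independent noise words $\xi_b$ for $b\in\mathbb F_q$. It has $q^{k^3+2k^5}$ elements. For $\omega\in\Omega$, write $\omega_b=u+\xi_b$.

Assign to the pairs $(m,\omega)\in[q^5]\times\Omega$ distinct polynomials $f_{m,\omega}$ over $\mathbb F_p$, with zero constant term and degree at most $2k^5$. There are $q^{4k^5}$ such polynomials, which is enough. Call $(m,\omega,c)$, with $c\in\mathbb F_p$, a *tag*, and define
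$$s_3(m,\omega,c,b)=\Big\langle\big\{s_2\big((x,f_{m,\omega}(x)+c),\,\omega_b\big):x\in\mathbb F_p\big\}\Big\rangle.$$

The graphs belonging to different tags share at most $2k^5=2p/k$ points. States with different tags are therefore at distance at least $(1-2/k)\theta$.

Consider two states with the same tag and columns $b\ne b'$. They are $(2\delta/k)$-bisimilar, by coupling $x$. In any transport plan, the mass of an atom either goes to the single atom in its own copy or changes copy. Their distance is therefore at least $\theta\beta(\omega,c)$, where
$$\beta(\omega,c)=\mathbb E_x\min\big\{1,D_{(x,f_{m,\omega}(x)+c)}(\omega_b,\omega_{b'})\big\}.$$
For each fixed $\omega$, the copy $(x,f_{m,\omega}(x)+c)$ is uniform when $x$ and $c$ are. It is thus independent of $\omega$, and (5) gives $\mathbb E_{\omega,c}\,\beta\ge1-4/k$.

**Layer 4: averages.** Define
$$z'_{m,b}=\big\langle\{s_3(m,\omega,c,b):\omega\in\Omega,\ c\in\mathbb F_p\}\big\rangle.$$
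States in the same row are $(2\delta/k)$-bisimilar, by coupling $(\omega,c)$. States in different rows share no tags, so their distance is at least $(1-2/k)\theta$.

Within a row, the mass of each atom either keeps its tag or changes it. The distance is therefore at least
$$\theta\,\mathbb E\min\{1-2/k,\beta\}\ge\theta(1-2/k)(1-4/k)\ge(1-6/k)\theta.$$

The largest new layer is the third, which has $q^{8+k^3+2k^5}\le q^{4k^5}$ states. ∎

**Proof of Theorem 1.** Let $k$ be the least power of two with $k\ge2/\epsilon$. Then $32\le k\le2^{1/\epsilon}$, so $\log^*k\le\log^*(1/\epsilon)+1$.

Apply Lemma 2 and then Lemma 3, and take distinct $s,t$ in one row. They are $\epsilon$-bisimilar, and their separation is at least $0.7(1-6/32)>\frac12$. Also $h+7\le\log^*k+10\le T$.

Lemma 1 gives $G_j(\rho(s,t))\ge\frac12$ for every $j\ge T$. For an exact model $G_T(x)=K^Tx$, which proves part 1. Part 2 follows from (4). ∎

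### A.3 Constructing Euclidean Models

The next lemma supplies latent dynamics on the whole Euclidean space.

**Lemma 4.** Let $\phi:S\to\mathbb R^d$. For each action $a$, let $(Y_s^a)_{s\in S}$ be jointly distributed with $Y_s^a\sim P_s^a$. Suppose that, for all $s,t,a$,
$$|R(s,a)-R(t,a)|\le\|\phi(s)-\phi(t)\|,\qquad\mathbb E\|\phi(Y_s^a)-\phi(Y_t^a)\|^2\le K^2\|\phi(s)-\phi(t)\|^2.$$
Then $\phi$ is the encoder of an exact Euclidean $K$-model.

*Proof.* The probability space $\Omega$ may be taken finite. The map $\phi(s)\mapsto\phi(Y_s^a)$ is well defined and $K$-Lipschitz into the Euclidean space $L^2(\Omega;\mathbb R^d)$. Extend it to $\mathbb R^d$ by Kirszbraun's theorem, and let $\bar P(\cdot\mid z,a)$ be the law of its value at $z$.

The Wasserstein distance between the laws of two random vectors is at most their $L^2$ distance. So $\bar P$ is $K$-Lipschitz. Extend the rewards by the same theorem. ∎

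**Proof of Theorem 2.** Since $K<1/\gamma\le2$, we have $K-1\le2(1-\gamma)$. Set
$$m_0=\lceil128|A|/(K-1)\rceil,\qquad m_{j+1}=2^{m_j^4},\qquad M_j=2^{2m_j^2}.$$
Note that $m_0\ge128|A|$ and $m_j\ge16^jm_0$.

**Step 1: features.** We define maps $g_j:S\to[0,1]^{D_j}$, starting from $g_0(s)=(R(s,a))_{a\in A}$.

For $z\in[0,1]^{D_j}$, round each coordinate to $\lfloor M_jz_i+U_i\rfloor/M_j$, with the $U_i$ independent and uniform on $[0,1)$. Let $\psi_j(z)$ be the probability vector of the resulting grid point. Rounding moves $z$ by at most $D_j/M_j$ in $\ell_1$. Using the same $U_i$ for two points shows that $\|\psi_j(z)-\psi_j(z')\|_1\le2M_j\|z-z'\|_1$. Put
$$g_{j+1}(s)=\Big(g_j(s),\ \big(\mathbb E_{s'\sim P_s^a}\,\psi_j(g_j(s'))\big)_{a\in A}\Big),\qquad d_j(s,t)=\|g_j(s)-g_j(t)\|_1.$$

The $d_j$ are nondecreasing in $j$. Since $D_{j+1}=D_j+|A|(M_j+1)^{D_j}$, induction gives $D_j\le m_j$. We also have
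$$d_j\le m_j\tilde d.\tag{6}$$
For $j=0$ this follows from $d_0\le|A|\tilde d/(1-\gamma)$. For the inductive step, (1) gives
$$d_{j+1}(s,t)\le d_j(s,t)+2M_j\sum_aW_{d_j}(P_s^a,P_t^a)\le m_j(1+4|A|M_j)\,\tilde d(s,t)\le m_{j+1}\tilde d(s,t).$$
In the other direction, rounding both next-state distributions and comparing them in total variation gives
$$W_{d_j}(P_s^a,P_t^a)\le m_j\big(2/M_j+d_{j+1}(s,t)\big).\tag{7}$$

Let $\sigma_j=1-e^{-m_jd_j}$. These functions lie in $[0,1]$ and are nondecreasing in $j$. They have negative type by Schoenberg's theorem, because $d_j$ is an $\ell_1$ distance.

**Step 2: one coupling for all scales.** For each $j$, partition $\mathbb R^{D_j}$ by a uniformly shifted cubic grid of side $m_j^{-3}$. Let $\Pi_j$ partition $S$ according to the cells containing $g_0(s),\dots,g_j(s)$. These partitions are nested and have three properties:

- $\Pi_j$ has at most $\prod_{i\le j}(m_i^3+1)^{m_i}\le2^{m_j^2}$ parts.
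- States in the same part have $d_j\le m_j^{-2}$, and hence $\sigma_j\le1/m_j$.
- $\Pi_j$ separates given states $x,y$ with probability at most $\sum_{i\le j}m_i^3d_i(x,y)\le2m_j^3d_j(x,y)$.

Order $S$ lexicographically by its sequence of cells, breaking ties by a fixed order. Every part of every $\Pi_j$ is then an interval. Draw one independent uniform variable $U$, and let $Y_s^a$ be the $U$-quantile of $P_s^a$ in this order.

Let $\Delta$ be the total variation distance between the laws that $P_s^a$ and $P_t^a$ induce on the parts of $\Pi_j$. Applying the third property to an optimal coupling gives $\mathbb E\Delta\le2m_j^3W_{d_j}(P_s^a,P_t^a)$.

The two quantiles lie in different parts only if $U$ falls between the two distribution functions at a boundary between parts. Given the partitions, each boundary contributes probability at most $\Delta$. By (7), the quantiles lie in different parts with probability at most
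$$2^{m_j^2}\cdot2m_j^4\big(2/M_j+d_{j+1}(s,t)\big).$$
If $d_{j+1}(s,t)<m_{j+1}^{-1/2}$, then $d_{j+1}(s,t)\le1/M_j$, and this probability is at most $6m_j^42^{-m_j^2}\le1/m_j$. Thus
$$d_{j+1}(s,t)<m_{j+1}^{-1/2}\quad\Longrightarrow\quad\mathbb E\,\sigma_j(Y_s^a,Y_t^a)\le2/m_j.\tag{8}$$

**Step 3: the encoder.** Put $b_j=K^{-2j}(2-K^{-2j})$ and $\kappa=1-K^{-2}$. The $b_j$ decrease from $1$ to $0$. Since $\kappa\ge\frac34(K-1)$, we have
$$K^2b_{j+1}-b_j=\kappa K^{-4j}\ge\kappa16^{-j},\qquad 1/m_j\le\kappa16^{-j}/96.\tag{9}$$
The function
$$\Sigma=\sum_{j\ge0}(b_j-b_{j+1})\sigma_j$$
has negative type and is at most $1$. Choose $\phi:S\to\mathbb R^{|S|}$ with $\|\phi(s)-\phi(t)\|^2=2\Sigma(s,t)$. We check the hypotheses of Lemma 4.

Fix $s,t$, and let $\ell$ be the least $j$ with $d_j(s,t)\ge m_j^{-1/2}$. If there is none, monotonicity forces every $d_j(s,t)$ to vanish. The rewards then agree, and (8) with monotonicity gives $\mathbb E\,\Sigma(Y_s^a,Y_t^a)=0$. Both hypotheses hold in that case.

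Otherwise $\sigma_j(s,t)\ge1-e^{-\sqrt{m_\ell}}\ge1-1/m_\ell$ for all $j\ge\ell$, so
$$\Sigma(s,t)\ge(1-1/m_\ell)\,b_\ell.\tag{10}$$

*Rewards.* By (10), $2\Sigma(s,t)\ge b_\ell\ge4^{-\ell}$. The squared reward difference is at most $1$. If $\ell\ge1$, it is also at most $d_{\ell-1}(s,t)^2<1/m_{\ell-1}\le4^{-\ell}$.

*Transitions.* If $\ell=0$, then $K^2\Sigma(s,t)\ge K^2(1-\kappa)=1$, which suffices. If $\ell\ge1$, then $K^2b_\ell\le2$, so (9) and (10) give
$$K^2\Sigma(s,t)\ge b_{\ell-1}+\kappa16^{-(\ell-1)}-2/m_\ell.$$
For $\ell=1$ the right side is at least $1$, which again suffices. For $\ell\ge2$ it is at least $b_{\ell-1}+4/m_{\ell-2}$ by (9). On the other hand, (8) with $j=\ell-2$ and monotonicity give
$$\mathbb E\,\Sigma(Y_s^a,Y_t^a)\le2/m_{\ell-2}+b_{\ell-1}.$$
So Lemma 4 applies.

**Step 4: the rate.** If $\tilde d(s,t)\le m_j^{-3}$, then (6) gives $\sigma_j(s,t)\le1/m_j$. Hence
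$$\|\phi(s)-\phi(t)\|^2\le2(1/m_j+b_{j+1})\le6K^{-2j}.$$
The inequalities $m_0^5\le2^{m_0}$ and $m_{j+1}^5\le2^{m_j^5}$ imply $m_j^5\le\mathrm{tow}(j+c_0-1)$.

Take $j=\log^*(1/\epsilon)-c_0$. If $j\ge0$, then $m_j^5<1/\epsilon$, and the theorem follows. If $j<0$, the bound $\|\phi(s)-\phi(t)\|\le\sqrt2$ is enough. ∎

### A.4 The Optimal Certificate

**Proof of Corollary 1.** For the upper bound, apply Theorem 2 with $K=(1-1/\tau)/\gamma$. For large $\tau$ we have $K\ge\gamma^{-1/2}$, so $c_0$ stays bounded. Then
$$B=(1-\gamma)\tau\rho=O(\tau K^{-\tau})=O(\tau\gamma^\tau).$$

For the lower bound, take the pair from Theorem 1, with all actions acting identically. Write the three terms of (3) as $B_1,B_2,B_3$. The inequality $(1-x)x^i\le1/(i+1)$ on $[0,1]$ gives $(1-\gamma K)K^i\le\gamma^{-i}/(i+1)$. Therefore
$$\frac12\le G_T(\rho(s,t))\le\frac{\gamma^{-T}}{(1-\gamma)(T+1)}B_1+\sum_{i=1}^T\frac{\gamma^{-i}}{i}\,B_2+B_3\le C_\gamma\frac{\gamma^{-T}}T\,B(s,t),$$
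where $C_\gamma$ depends only on $\gamma$. Since $T=\tau+11$, this is the claim. ∎

### A.5 Bounded State Spaces

**Proof of Theorem 3.** *Part 1.* Let $d=\tilde d/(1-\gamma)$. Choose $D=O(\log n)$, with $D\ge2$, that bounds both the distortion of Bourgain's map $f$ for $d$ and the ratio of the simultaneous coupling. Put $\alpha=\log K/\log(2D^2)\le\frac13$.

By Schoenberg's theorem there is an encoder with $\|\phi(s)-\phi(t)\|=\|f(s)-f(t)\|^\alpha$. Reward differences are at most $\min\{1,d\}\le d^\alpha$. By Jensen's inequality and (1),
$$\mathbb E\|\phi(Y_s^a)-\phi(Y_t^a)\|^2\le\big(D^2W_d(P_s^a,P_t^a)\big)^{2\alpha}\le\big(2D^2d(s,t)\big)^{2\alpha}\le K^2\|\phi(s)-\phi(t)\|^2.$$
So Lemma 4 applies.

We have $D^\alpha\le\sqrt2$ and $\alpha\le1-\gamma$, and the latter gives $(1-\gamma)^{-\alpha}\le e^{1/e}$. On $\epsilon$-bisimilar pairs, therefore,
$$\rho\le3\epsilon^\alpha=3K^{-\log(1/\epsilon)/\log(2D^2)}.$$
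Use the better of this model and the one from Theorem 2.

*Part 2.* Let $k$ be the largest power of two not exceeding $(\log n)^{1/6}$. For large $n$ we have $k\ge32$ and $1-6/k\ge1/K$. Moreover, $(k^3)^{4k^5}=n^{o(1)}$.

If $2/\epsilon\le k$, the MDP of Theorem 1 has at most $n$ states, and we are done.

Otherwise, apply Lemma 2 and then apply Lemma 3 a total of
$$J=\lceil\log(1/\epsilon)/\log(k/2)\rceil\le\sqrt n$$
times. The chain has $n^{1/2+o(1)}$ states and ends in an $(\epsilon,\,0.7K^{-J})$-array. Lemma 1 gives, for two states in one row,
$$\rho\ge0.7\,K^{-(5J+\log^*k+6)}.$$
Here $\log^*k\le\log^*(1/\epsilon)+1$ and $\log(k/2)=\Theta(\log\log n)$, so the exponent is $O(\tau_n(\epsilon))$. ∎

### A.6 Deterministic Environments

**Proof of Theorem 4.** Put $\Lambda=\sqrt{|A|}/\gamma$, so that $\Lambda^\alpha=K$. Write $s\cdot w$ for the state reached from $s$ by the action word $w$.

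*Part 1.* Define
$$f(s)=\big(\Lambda^{-j}R(s\cdot w,a)\big)_{j\ge0,\ w\in A^j,\ a\in A}\in\ell_2.$$
Then $\|f(s)-f(t)\|$ dominates reward differences, and
$$\|f(s\cdot a)-f(t\cdot a)\|\le\Lambda\|f(s)-f(t)\|.$$

Apply the same uniformly random action sequence to $s$ and $t$, and let $\Delta_j$ be the absolute reward difference at time $j$. Unrolling (1) gives $\sum_j\gamma^j\Delta_j\le\tilde d(s,t)/(1-\gamma)$. Hence
$$\|f(s)-f(t)\|^2=|A|\;\mathbb E\sum_j\gamma^{2j}\Delta_j^2\le|A|\,\big(\tilde d(s,t)/(1-\gamma)\big)^2.$$
Take an encoder with distances $\|f(s)-f(t)\|^\alpha$ and apply Lemma 4.

*Part 2.* Let $T$ be the least integer with $2\Lambda^{-T}\le\epsilon$. Then $K^{-T}\ge\epsilon^\alpha/4$. Put $D=|A|^T$ and $N=\lceil\sqrt D\rceil$.

For each $x\in\mathbb Z_{2N}^D$, build a complete $|A|$-ary tree of depth $T$ with root $x$, in which actions select children. Internal nodes pay zero. Leaf $i$ is absorbing. It pays $\frac12(1+\cos(\pi x_i/N))$ for the first action and $\frac12(1+\sin(\pi x_i/N))$ for the others.

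Let $e_i$ be the $i$-th basis vector. For roots $x$ and $x+Ne_i$, some reward at leaf $i$ differs by at least $1/\sqrt2$. So
$$\rho(x,x+Ne_i)\ge K^{-T}/\sqrt2 .$$
Let $\xi$ have independent coordinates, equal to $0$ with probability $\frac12$ and to each of $\pm1$ with probability $\frac14$. Then always
$$\tilde d(x,x+\xi)\le\gamma^T\pi/(2N)\le\epsilon.$$

Write $\rho(x,y)=\|g(x)-g(y)\|^2$ on the roots, and let $o(v)$ count the odd coordinates of $v\in\mathbb Z_{2N}^D$. For uniform $x$, Parseval's identity gives
$$\sum_i\mathbb E\,\rho(x,x+Ne_i)=4\sum_vo(v)\|\hat g(v)\|^2,$$
$$\mathbb E\,\rho(x,x+\xi)=2\sum_v\Big(1-\prod_i\cos^2\frac{\pi v_i}{2N}\Big)\|\hat g(v)\|^2.$$

An odd coordinate contributes a factor of at most $1-N^{-2}$ to the product. Since $o(v)\le N^2$, the bracket is at least $1-e^{-o(v)/N^2}\ge o(v)/(2N^2)$. Using $N^2\le4D$, we obtain
$$\mathbb E\,\rho(x,x+\xi)\ge\frac D{4N^2}\cdot\frac{K^{-T}}{\sqrt2}\ge\frac{K^{-T}}{23}\ge\frac{\epsilon^\alpha}{92}.$$
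Some pair attains at least the average. ∎

### A.7 Unrestricted Latent Metrics

**Proof of Proposition 1.** Let $\rho=(\tilde d/(1-\gamma))^\alpha$. This pseudometric dominates reward differences. Jensen's inequality and (1) give
$$W_\rho(P_s^a,P_t^a)\le\gamma^{-\alpha}\rho(s,t)=K\rho(s,t).$$

Identify states at distance zero. Let $\bar S$ be the simplex of distributions on the resulting set, with the metric $W_\rho$, which is induced by a norm. Put $\phi(s)=\delta_s$ and
$$\bar R(\mu,a)=\sum_s\mu(s)R(s,a),\qquad\bar P(\cdot\mid\mu,a)=\sum_s\mu(s)\,\phi P_s^a.$$
Both losses vanish. Averaging over an optimal coupling of two latent states shows that the model is $(1,K)$-Lipschitz.

For optimality of the exponent, take two deterministic paths whose rewards agree before time $T$ and differ by $1$ at time $T$. Their initial states have $\tilde d\le\gamma^T$, while (2) forces $\rho\ge K^{-T}=(\gamma^T)^\alpha$.

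Finally, choose $K$ so that $\alpha=1-1/\ln(1/\epsilon')$. On $\epsilon$-bisimilar pairs, $\rho\le e\epsilon'$. Also $1-\gamma K=1-\gamma^{1-\alpha}\ge(1-\alpha)(1-\gamma)$. Substituting in (3) gives $B\le e\epsilon'\ln(1/\epsilon')$. ∎
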